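# Convergence of Linearized States for Parabolic Variational Inequalities with Pointwise Convex Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parabolic systems in divergence form with an arbitrary pointwise convex potential and a pointwise Lipschitz nonlinearity. The boundary condition is Dirichlet's on any bounded open set; other conditions are allowed on $C^2$ domains in dimension at least two. Let the controller have dense range, and approximate the potential, in the sense of Mosco, by any potentials of the same kind. We prove that the linearized states converge strongly in $L^2$, in mean square with respect to every nondegenerate Gaussian measure on the controls. The same holds for an implicit, mass-lumped finite element scheme for the Dirichlet problem whenever its states converge. The almost everywhere weak limits of the adjoint states, along a subsequence, give a necessary condition for optimality that does not depend on the approximation.

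## 1. Introduction

The subject of this paper is the control system

$$
\begin{aligned}
&(x'(t)+Ax(t),x(t)-z)+\phi(x(t))-\phi(z)\le (f(t,x(t))+Bu(t),x(t)-z),\\
&\text{a.e. }0<t\le T,\quad z\in V,\qquad x(0)=x_0,
\end{aligned}\tag{1}
$$

in Hilbert spaces $V\subset H\subset V^*$, where $\phi$ is proper, convex and lower semicontinuous.

The map $u\mapsto x(u)$ is Lipschitz continuous but not smooth. The usual remedy, developed in Barbu's book [2], replaces $\phi$ by smooth functions $\phi_n$, differentiates the smooth states $x_n(u)$, and lets $n\to\infty$. Theorems 12 and 13 of [1] take this route to a linearized equation and an adjoint equation for (1). They require

$$\lim_{n\to\infty}Dx_n(u)v=Dx(u)v,\tag{2}$$

and this interchange of limits is not justified there. In general, convergence of Lipschitz maps gives only weak convergence of their derivatives, after averaging over $u$. The interchange can fail at a given control, and for stationary problems it can fail in measure (Remark 11).

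We prove that (2) nevertheless holds in measure when $A$ is a second order system in divergence form, $\phi$ and $f$ act pointwise in space, and $B$ has dense range. Under the hypotheses of Section 2, let $\phi_n\to\phi$ be *any* Mosco convergent sequence of such potentials. Then, for every nondegenerate Gaussian measure $\gamma$ on the controls,

$$\int\|Dx_n(u)v-Dx(u)v\|^2_{L^2(0,T;H)}\,d\gamma(u)\to0 .\tag{3}$$

Along a subsequence, therefore, (2) holds for almost every $u$ and all $v$. This covers obstacles, Signorini and Tresca conditions, and constraints $x(t,\xi)\in K$ with an arbitrary closed convex set $K\subset\mathbb R^m$. We assume no comparison principle, polyhedricity, strict complementarity or convergence of Hessians.

Almost everywhere differentiability of a single solution map follows from the theorems of Mignot [3] and Phelps [4]. Directional differentiability at every control is known for boundary constraints [5], for one obstacle by Christof [6], and for two obstacles by Blomeyer and Christof [7]. For vector constraints it can fail even in polyhedral sweeping processes [8]. For one obstacle, the pointwise convexity used in [6] also yields (2) at points of differentiability, if the regularization preserves that convexity.

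Limits of derivatives for the elliptic obstacle problem are described in [9]. For discontinuous ordinary differential equations, Stewart and Anitescu [10] showed that a convergent discretization can give wrong derivatives unless its step is small compared with a smoothing parameter. An interchange of linearization with homogenization, for smooth Lagrangians, is proved in [11]. We know of no earlier result like (3) for general pointwise potentials or general approximations.

Section 2 derives a local energy inequality, which is the only structural property of (1) needed for (3). Section 3 turns it into a product rule for the derivatives. Section 4 proves (3) and its discrete analogue. There we use the weak continuity of Jacobian minors to exclude oscillations, an idea from compensated compactness [12, 13]. The new step combines it with the commutation relation $[\partial_j,\xi_j]=I$, so that no estimate on $D\partial\phi_n$ is required. Section 5 treats adjoint states and optimality conditions.

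## 2. Local Energy Inequality for Solutions

Let $\Omega\subset\mathbb R^d$ be bounded and open, with points $\xi$. Put $Q=(0,T)\times\Omega$ and $H=L^2(\Omega;\mathbb R^m)$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ for the norms of $H$, $H^1$ and $V^*$. Under an integral over $Q$, bars denote Euclidean norms, and $[y]=(|y|^2+|\nabla y|^2)^{1/2}$. We assume the following.

**(V)** $V$ is a closed subspace of $H^1(\Omega;\mathbb R^m)$ that contains $H^1_0$ and is stable under multiplication by $C^\infty(\mathbb R^d)$. Either $V=H_0^1$, or $d\ge2$ and $\Omega$ is of class $C^2$.

**(A)** With matrices $a_{ij},a_0\in L^\infty(\Omega;\mathbb R^{m\times m})$ and some $\omega>0$,

$$(Av,z)=a(v,z)=\int_\Omega\Big(\sum_{i,j}a_{ij}\partial_jv\cdot\partial_iz+a_0v\cdot z\Big),\qquad a(v,v)\ge\omega\|v\|^2 .$$

**(F)** $f(t,v)(\xi)=\mathrm f(t,\xi,v(\xi),\nabla v(\xi))$, where $\mathrm f$ is measurable and jointly $L$-Lipschitz in its last two arguments, and $f(\cdot,0)\in L^2(0,T;H)$.

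**(P)** $\phi:V\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. For smooth $0\le\rho(\xi)\le1$ and $v,z\in V$,

$$\phi(\rho v+(1-\rho)z)+\phi(\rho z+(1-\rho)v)\le\phi(v)+\phi(z).$$

The embedding $V\subset H$ is compact. Gårding's inequality reduces to (A) by adding a multiple of the identity to both $A$ and $f$. Condition (P) is our meaning of "pointwise". It holds for every proper functional

$$\phi(v)=\int j(\xi,v(\xi))\,d\sigma(\xi),\tag{4}$$

where $j\ge0$ is a normal convex integrand, possibly infinite. Here $\sigma$ is Lebesgue measure, to which the surface measure of $\partial\Omega$ may be added in the $C^2$ case.

Adding two subgradient inequalities and using (P) gives

$$(\zeta_1-\zeta_2,\rho(v_1-v_2))\ge0\qquad\text{for }\zeta_i\in\partial\phi(v_i)\text{ and smooth }\rho\ge0 .\tag{5}$$

Put $\mathcal V=L^2(0,T;V)$, $\mathcal H=L^2(0,T;H)$ and $\mathcal V^*=L^2(0,T;V^*)$. For elements of these spaces, all norms and pairings, including $a$, involve integration in time. Let

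$$\mathcal X=\mathcal V\times H,\qquad \mathcal Z=\mathcal H\times H .$$

An element $(y,y_T)$ is denoted simply by $y$. For a continuous function we take $y_T=y(T)$.

Let $\mathcal C$ consist of the restrictions to $\overline Q$ of smooth scalar functions, with $(\chi y)_T=\chi(T)y_T$. For $\rho\in\mathcal C$ set

$$\mathcal E_\rho(y)=\tfrac12(\rho(T)y_T,y_T)-\tfrac12(\rho_ty,y)+a(y,\rho y).$$

We fix $\mu=\max\{1,2L^2/\omega\}$ and write $k$ in place of $Bu$.

**Definition 1.** A sequence of maps $S_n:\mathcal V^*\to\mathcal X$ is *local* if the maps have a common Lipschitz constant and satisfy the following. For each nonnegative $\rho\in\mathcal C$ there are numbers $\epsilon_n(\rho)\to0$ such that

$$\mathcal E_\rho(y)\le(w,\rho y)+L\int_Q\rho|y|[y]+\epsilon_n(\rho)\|w\|_*^2\tag{6}$$

whenever $y=S_n(k+w)-S_n(k)$. A single map is local if the constant sequence is local.

**Proposition 2.** *Assume (V), (A), (F), (P), and let $x_0$ belong to the closure $\overline{D(\phi)}$ in $H$. For each $k\in\mathcal V^*$, problem (1) has a unique weak solution $S(k)\in\mathcal V\cap C([0,T];H)$, in the sense specified in the proof. The map $S$ is local, with a Lipschitz constant depending only on $\omega,L,T$.*

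*Proof.* The operator $Mv=(Av+\partial\phi(v))\cap H$ is maximal monotone by the Lions–Stampacchia theorem, and $M^{-1}:H\to V$ is Lipschitz. Testing the resolvent equation with $v\in D(\phi)$ gives $|(I+sM)^{-1}v-v|^2\le C_vs$. Hence $\overline{D(M)}=\overline{D(\phi)}$.

First let $f=0$. Call the data *regular* if $x_0\in D(M)$ and $k\in W^{1,1}(0,T;H)$. By [14, Proposition 3.3], regular data have a Lipschitz solution, with

$$|x'(t)|\le|k(0)-\zeta_0|+\int_0^T|k'(s)|\,ds,\qquad \zeta_0\in Mx_0 .\tag{7}$$

Moreover $x=M^{-1}(k-x')\in L^\infty(0,T;V)$. By (5), the difference $y$ of two such solutions satisfies

$$\mathcal E_\rho(y)\le\tfrac12(\rho(0)y(0),y(0))+(k_1-k_2,\rho y).\tag{8}$$

Take $\rho=1$ on each interval $(0,t)$. It follows that the solution map extends to a Lipschitz map

$$S^0:\overline{D(\phi)}\times\mathcal V^*\to\mathcal V\cap C([0,T];H),$$

for which (8) remains valid.

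A *weak solution* of (1) is a fixed point of $x\mapsto S^0(x_0,k+f(\cdot,x))$. By (8) with $\rho=e^{-2\mu t}$, this map is a strict contraction for the norm $\|e^{-\mu t}x\|$. This gives existence, uniqueness and the Lipschitz bound. Finally, (8) and (F) give (6) with $\epsilon_n=0$. ∎

The same comparison shows that any solution of (1) in $\mathcal V\cap W^{1,2}(0,T;V^*)$ is the weak solution. We allow the following approximations.

**(M)** The functions $\phi_n$ satisfy (P) and converge to $\phi$ in the sense of Mosco in $V$. The maps $f_n$ satisfy (F) with the same $L$, and $f_n(\cdot,v)\to f(\cdot,v)$ in $\mathcal H$ for each $v\in\mathcal V$. The initial values $x_{0n}\in\overline{D(\phi_n)}$ tend to $x_0$ in $H$.

Mosco convergence means two things: $\liminf\phi_n(v_n)\ge\phi(v)$ whenever $v_n\rightharpoonup v$, and each $v$ is the strong limit of a sequence with $\phi_n(v_n)\to\phi(v)$. It holds if $\phi_n\uparrow\phi$. In (4) one may therefore use the Moreau–Yosida approximations $j_\epsilon$. One may also mollify $j_\epsilon(\xi,\cdot)$ with an even kernel of radius $\epsilon$, which changes it by at most $\epsilon/2$.

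**Proposition 3.** *Under the assumptions of Proposition 2 and (M), the approximate solution maps satisfy $S_n(k)\to S(k)$ in $\mathcal X$ for every $k$.*

*Proof.* By Mosco's theorem [15], $(sI+M_n)^{-1}h\to(sI+M)^{-1}h$ in $V$ for $s\ge0$ and $h\in H$.

Take regular data and $f=0$. Let $\tilde x_n$ solve the $n$th problem, with $f_n=0$, from $M_n^{-1}\zeta_0$. Convergence of resolvents and of initial values implies $\tilde x_n\to x$ in $C([0,T];H)$ [14, Theorem 3.16]. By dominated convergence, $\hat x_n=M_n^{-1}(k-x')\to x$ in $\mathcal V$. By (7),

$$\omega\|\tilde x_n-\hat x_n\|^2\le(x'-\tilde x_n',\tilde x_n-\hat x_n)\to0 .$$

The common Lipschitz bound now gives $S_n^0(x_{0n},k)\to S^0(x_0,k)$ in $\mathcal X$ for all data.

For general $f$, let $x=S(k)$. Then $\tilde x_n=S_n^0(x_{0n},k+f(\cdot,x))\to x$, and

$$\tilde x_n=S_n\big(k+f(\cdot,x)-f_n(\cdot,\tilde x_n)\big).$$

The argument of $S_n$ tends to $k$, which proves the claim. ∎

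## 3. Estimates for Linearized Systems

In this section $(G_n)$ is a local sequence of *linear* maps. For $\lambda\ge0$ put $\kappa=\lambda+\mu$ and

$$G_n^\lambda w=e^{-\kappa t}G_n(e^{\kappa t}w),\qquad \|y\|_\lambda^2=\|y\|^2+\lambda|y|^2+|y_T|^2 .$$

Let $\|\cdot\|_{\lambda,*}$ be the norm on $\mathcal V^*$ dual to $(\|y\|^2+\lambda|y|^2)^{1/2}$.

Constants $C$ are independent of $n$ and $\lambda$. The symbol $o(1)$ refers to $n\to\infty$ with $\lambda$ and all cutoff functions fixed. It is uniform for right-hand sides in bounded subsets of $\mathcal V^*$.

Let $y=G_n^\lambda w$. Inequality (6) with the weight $e^{-2\kappa t}\rho$, followed by Young's inequality, gives

$$q_\rho(w):=(w,\rho y)-\mathcal E_\rho(y)-\frac\kappa2(\rho y,y)+\frac{L^2}{2\kappa}\int_Q\rho[y]^2\ge-o(1)\tag{9}$$

for $\rho\ge0$. If we take $\rho=1$ and use $L|y|\|y\|\le\frac\mu2|y|^2+\frac\omega4\|y\|^2$ instead, we get

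$$\tfrac12|y_T|^2+\lambda|y|^2+\tfrac\omega2\|y\|^2\le(w,y)+o(1).\tag{10}$$

In particular $\|y\|_\lambda\le C\|w\|_*+o(1)$.

For $\chi\in\mathcal C$ define $([A,\chi]y,z)=a(\chi y,z)-a(y,\chi z)$. The terms containing both $\nabla y$ and $\nabla z$ cancel, so this expression is bounded by $C_\chi(|y|\|z\|+\|y\||z|)$. Hence

$$\|[A,\chi]y\|_{\lambda,*}\le C_\chi\lambda^{-1/2}\|y\|_\lambda,\qquad\lambda\ge1 .\tag{11}$$

**Lemma 4.** *Let $\chi\in\mathcal C$ and $w,\hat w\in\mathcal V^*$. Put*

$$y=G_n^\lambda w,\qquad z=\chi y-G_n^\lambda\hat w,\qquad h=\chi w+\chi_ty+[A,\chi]y-\hat w .$$

*Then*

$$\|z\|_\lambda\le C\big(\|h\|_{\lambda,*}+\kappa^{-1/2}|y\otimes\nabla\chi|\big)+o(1).\tag{12}$$

*Proof.* Let $q_\rho(\cdot,\cdot)$ be the symmetric bilinear form associated with the quadratic form (9). We claim that

$$I:=q_{\chi^2}(w,w)-2q_\chi(w,\hat w)+q_1(\hat w,\hat w)\ge-o(1).\tag{13}$$

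Take any subsequence and any bounded $w_n,\hat w_n$. The numbers $q_\rho(w_n,w_n)$, $q_\rho(w_n,\hat w_n)$ and $q_\rho(\hat w_n,\hat w_n)$ are linear in $\rho$, and are bounded by a fixed multiple of $\|\rho\|_{C^1}$. After a further extraction they converge for all $\rho\in\mathcal C$, to $m_{11}(\rho)$, $m_{12}(\rho)$ and $m_{22}(\rho)$.

By (9), the functional $s^2m_{11}-2ss'm_{12}+s'^2m_{22}$ is nonnegative for all real $s,s'$. The $m_{ij}$ are therefore measures on $\overline Q$. Their densities with respect to a dominating measure form a positive semidefinite matrix almost everywhere. Thus

$$m_{11}(\chi^2)-2m_{12}(\chi)+m_{22}(1)\ge0,$$

which proves (13).

We now expand $I$, writing $\hat y=G_n^\lambda\hat w$. The source terms give $(\chi w-\hat w,z)$. The time derivatives of the weights give $(\chi_ty,z)$. The terms with $a$ give

$$-a(y,\chi z)+a(\hat y,z)=-a(z,z)+([A,\chi]y,z).$$

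The remaining terms are complete squares. Since $\chi\nabla y-\nabla\hat y=\nabla z-y\otimes\nabla\chi$, we obtain

$$I=(h,z)-\tfrac12|z_T|^2-a(z,z)-\frac\kappa2|z|^2+\frac{L^2}{2\kappa}\big(|z|^2+|\nabla z-y\otimes\nabla\chi|^2\big).$$

As $L^2/\kappa\le\omega/2$, inequality (13) yields

$$\tfrac12|z_T|^2+\tfrac\omega2\|z\|^2+\tfrac\kappa2|z|^2\le(h,z)+\frac{L^2}\kappa|y\otimes\nabla\chi|^2+o(1),$$

and (12) follows. ∎

The next lemma contains a resolvent identity and an off-diagonal bound of Gaffney's type.

**Lemma 5.** *(1) If $y=G_n^\lambda w$ and $\lambda'\ge0$, then $G_n^{\lambda'}(w+(\lambda'-\lambda)y)=y+o(1)$ in $\mathcal X$.*

*(2) Let $\eta\in C^\infty(\mathbb R^d)$, and let the measurable set $\Omega'\subset\Omega$ have positive distance from its support. For every $N$ and $\lambda\ge1$, the function $y=G_n^\lambda(\eta w)$ satisfies*

$$|1_{\Omega'}y|+|1_{\Omega'}y_T|\le C_{N,\eta,\Omega'}\lambda^{-N}\|w\|_*+o(1).$$

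*Proof.* (1) Apply Lemma 4 with $\chi=e^{(\lambda'-\lambda)t}$ and $\hat w=\chi w+\chi_ty$. Both $h$ and $\nabla\chi$ vanish.

(2) Choose smooth functions $\chi_0,\dots,\chi_{2N}$ of $\xi$ that vanish on the support of $\eta$, with $\chi_0=1$ on $\Omega'$ and $\chi_{i+1}=1$ near the support of $\chi_i$. Lemma 4 with $\hat w=0$, together with (11), gives

$$\|\chi_iy\|_\lambda\le C\lambda^{-1/2}\|\chi_{i+1}y\|_\lambda+o(1).$$

Iterate this inequality and apply (10). ∎

## 4. Convergence of Gâteaux Derivatives

Assume (V) and (A). Let $(S_n)$ be a local sequence and $S$ a local map such that

$$S_n(k)\to S(k)\ \text{ in }\mathcal Z\qquad\text{for every }k\in\mathcal V^* .\tag{14}$$

Let $\gamma$ be a Gaussian measure on $\mathcal V^*$ with any mean. We assume it nondegenerate, that is, its Cameron–Martin space is dense. Integration in $k$ with respect to $\gamma$ is denoted by $\mathbb E$.

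A Lipschitz map between separable Hilbert spaces is Gâteaux differentiable outside a Borel set that is null for every such measure [4]. Thus $G_n=DS_n(k)$ and $G=DS(k)$ exist for almost every $k$, and they inherit (6).

Every choice $(DS_n(k_n))$ is a local sequence. Therefore the terms $o(1)$ of Section 3 are uniform in $k$. For $G$ they vanish. We put

$$\Delta_n^\lambda=G_n^\lambda-G^\lambda .$$

**Lemma 6.** *Let $w_1,w_2\in L^\infty(\gamma;\mathcal V^*)$, $g\in L^\infty(\gamma;\mathcal H)$ and $\lambda_1,\lambda_2\ge0$ be independent of $n$. Put $v_i=\Delta_n^{\lambda_i}w_i$. Then $\mathbb E(v_1,g)\to0$, and for every $K\in\mathcal L(V,H)$,*

$$\mathbb E\big[(Kv_1,v_2)-(Kv_2,v_1)\big]\to0 .\tag{15}$$

*If $K\in\mathcal L(H)$, then (15) also holds for the terminal values.*

*Proof.* The exponential factors can be absorbed into $w_i$, $g$ and $K$. So it suffices to treat $v_i=D(S_n-S)w_i$ and an arbitrary $K\in\mathcal L(\mathcal X,\mathcal Z)$, with the inner product of $\mathcal Z$.

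First let $w_1,w_2$ be constant Cameron–Martin vectors. For $\theta\in\mathbb R^2$ put

$$Z_n(\theta)=(S_n-S)(k+\theta_1w_1+\theta_2w_2).$$

These maps are uniformly Lipschitz into $\mathcal X$, and tend to zero locally uniformly in $\mathcal Z$. Mollification in $\theta$ shows that, in the sense of distributions,

$$(K\partial_1Z_n,\partial_2Z_n)-(K\partial_2Z_n,\partial_1Z_n)=\partial_2(K\partial_1Z_n,Z_n)-\partial_1(K\partial_2Z_n,Z_n).$$

The left side therefore tends to zero weakly* in $L^\infty(\mathbb R^2)$. So does $(\partial_1Z_n,g)$ for constant $g$.

The measure $\gamma$ is the product of a nondegenerate Gaussian measure on the span of $w_1,w_2$ and a measure on a complement. By Fubini's theorem and dominated convergence, both expressions tend to zero weakly* in $L^\infty(\gamma)$.

This proves the lemma when $g$ is simple and the $w_i$ are simple functions with Cameron–Martin values. Such functions are dense in the respective spaces $L^2(\gamma)$, and the operators are uniformly bounded in $n$. The general case follows. ∎

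**Lemma 7.** *Fix $\chi\in L^\infty(\Omega)$. For $\lambda\ge1$ let*

$$r=\chi\Delta_n^\lambda w_1+\Delta_n^\lambda w_2,$$

*where the $w_i\in L^\infty(\gamma;\mathcal V^*)$ may depend on $\lambda$, but not on $n$, and $\|w_i\|_*\le C\lambda^2$. If $\limsup_n\mathbb E|r|^2\le C$, then*

$$\lim_{\lambda\to\infty}\limsup_{n\to\infty}\mathbb E\int_0^T(r(t),g)^2dt=0,\qquad g\in H.\tag{16}$$

*Likewise, $\limsup_n\mathbb E|r_T|^2\le C$ implies $\lim_\lambda\limsup_n\mathbb E(r_T,g)^2=0$.*

*Proof.* Let $g',g''\in H$ have supports at positive distance, and put

$$\beta(v,z)=\int_0^T(v(t),g')(z(t),g'')\,dt .$$

Choose a smooth $\eta$ equal to $1$ near the first support and to $0$ near the second. Apply Lemma 5(2) with $N=5$, then (15) with $Kv=(v,g')g''$, and then Lemma 5(2) again. For $i,l\in\{1,2\}$ this gives

$$
\begin{aligned}
\mathbb E\beta(\Delta_n^\lambda w_i,\Delta_n^\lambda w_l)
&=\mathbb E\beta(\Delta_n^\lambda(\eta w_i),\Delta_n^\lambda w_l)+O(\lambda^{-1})+o(1)\\
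&=\mathbb E\beta(\Delta_n^\lambda w_l,\Delta_n^\lambda(\eta w_i))+O(\lambda^{-1})+o(1)\\
&=O(\lambda^{-1})+o(1).
\end{aligned}
$$

The factor $\chi$ can be moved onto $g'$ and $g''$. Hence $\mathbb E\beta(r,r)=O(\lambda^{-1})+o(1)$.

Now write $g=\sum_i g_i$, where $g_i$ is the restriction of $g$ to the slab $i\delta\le\xi_1<(i+1)\delta$. Expand the square in (16). Pairs of nonadjacent slabs contribute nothing in the limit. The other pairs contribute at most

$$3\sum_i\mathbb E\int_0^T(r(t),g_i)^2dt\le3\max_i|g_i|^2\,\mathbb E|r|^2 .$$

Letting $\delta\to0$ proves (16). The proof for terminal values is identical. ∎

We can now prove the main result.

**Theorem 8.** *Assume (V) and (A). Let $(S_n)$ and $S$ be local and satisfy (14). For every nondegenerate Gaussian measure $\gamma$ on $\mathcal V^*$, every $w\in\mathcal V^*$ and every $g\in H$,*

$$\mathbb E|DS_nw-DSw|^2\to0,\qquad\mathbb E\big((DS_nw-DSw)_T,g\big)^2\to0 .\tag{17}$$

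*Consequently, along a subsequence and for $\gamma$-almost every $k$, we have for all $w$ that $DS_n(k)w\to DS(k)w$ in $\mathcal H$, and that the terminal values converge weakly in $H$.*

*Proof.* It suffices to prove (17) for $e=\Delta_n^0w$ with $w$ fixed, and along a further subsequence of any given subsequence. For $\lambda\ge1$ put

$$y=G^0w,\qquad w^\lambda=w+\lambda y,\qquad y^\lambda=G_n^\lambda w^\lambda .$$

Lemma 5(1) gives $G^\lambda w^\lambda=y$. Therefore

$$e^\lambda:=y^\lambda-y=\Delta_n^\lambda w^\lambda .$$

Note that $y$ and $w^\lambda$ depend on $k$ but not on $n$, and that $\|y\|+|y_T|\le C$.

*Step 1: energy estimates.* Apply (10) to $y^\lambda$, and use $|y^\lambda|^2-(y,y^\lambda)=|e^\lambda|^2+(e^\lambda,y)$. We find

$$\tfrac12|y^\lambda_T|^2+\lambda|e^\lambda|^2+\tfrac\omega4\|y^\lambda\|^2\le C-\lambda(e^\lambda,y)+o(1).$$

By Lemma 6, $\mathbb E(e^\lambda,y)\to0$. Hence

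$$\limsup_n\mathbb E\|e^\lambda\|_\lambda^2\le C.\tag{18}$$

Lemma 5(1) also gives $y^\lambda=G_n^0(w-\lambda e^\lambda)+o(1)$, that is, $e-e^\lambda=G_n^0(\lambda e^\lambda)+o(1)$. By (10),

$$\tfrac12|e_T-e^\lambda_T|^2+\tfrac\omega2\|e-e^\lambda\|^2\le\lambda(e^\lambda,e-e^\lambda)+o(1)\le\lambda(e^\lambda,e)+o(1).\tag{19}$$

Estimate (18) bounds the mean of the right side only by $C\lambda^{1/2}$. We shall show that it tends to zero.

*Step 2: commutators with the coordinates.* For $1\le j\le d$ put

$$w_j=\xi_jw^\lambda+[A,\xi_j]y,\qquad v_j=\Delta_n^\lambda w_j,\qquad r_j=\lambda(\xi_je^\lambda-v_j).$$

Then

$$\lambda^{-1}r_j=(\xi_jy^\lambda-G_n^\lambda w_j)-(\xi_jy-G^\lambda w_j).$$

Lemma 4 applies to the first bracket with $h=[A,\xi_j]e^\lambda$, and to the second with $h=0$. By (11),

$$\|\lambda^{-1}r_j\|_\lambda\le C\lambda^{-1/2}(\|e^\lambda\|_\lambda+1)+o(1).$$

Together with (18), this yields

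$$\limsup_n\mathbb E|r_j|^2\le C.\tag{20}$$

Fix an orthonormal basis of $H$, and let $P_i$ project onto its first $i$ elements. Since $\|w^\lambda\|_*+\|w_j\|_*\le C\lambda$, Lemma 7 gives

$$\lim_{\lambda\to\infty}\limsup_n\mathbb E|P_ir_j|^2=0\qquad\text{for every }i.\tag{21}$$

*Step 3: a commutator identity.* We choose $b_{ij}\in C^1(\overline\Omega)$ with $\sum_jb_{jj}=1$. If $V=H_0^1$, let $b_{ij}=\delta_{ij}/d$. Otherwise let $\nu$ be a $C^1$ extension of the unit normal with $\nu\cdot\nu\le1$, and let

$$b_{ij}=\frac{\delta_{ij}-\nu_i\nu_j}{d-\nu\cdot\nu}.$$

Put $D_j=\sum_ib_{ij}\partial_i$ and $c_j=\sum_i\partial_ib_{ij}$. In the second case $D_j$ is tangent to the boundary. So in both cases

$$(D_jv,z)=-(v,D_jz+c_jz),\qquad v,z\in V.\tag{22}$$

Write $\simeq$ between two quantities whose expectations differ by $o(1)$. By (15) with $K=D_j$ and with $K=\xi_jD_j$,

$$(D_jv_j,e)\simeq(D_je,v_j),\qquad(\xi_jD_je^\lambda,e)\simeq(D_je,\xi_je^\lambda).$$

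Since $D_jr_j=\lambda(b_{jj}e^\lambda+\xi_jD_je^\lambda-D_jv_j)$, it follows that

$$(D_jr_j,e)\simeq\lambda(b_{jj}e^\lambda,e)+(D_je,r_j).$$

Sum over $j$ and use (22). With $K_j=2D_j+c_j\in\mathcal L(V,H)$ we obtain

$$\lambda(e^\lambda,e)\simeq-\sum_{j=1}^d(r_j,K_je).\tag{23}$$

*Step 4: passage to the limit.* The function $K_je$ does not depend on $\lambda$, and it is bounded in $\mathcal H$ uniformly in $n$ and $k$. Pass to a subsequence along which all the limits

$$\alpha_{ij}=\lim_n\mathbb E|P_iK_je|^2$$

exist. As $i\to\infty$ they increase to finite limits $\alpha_j$. For $l>i$ write

$$(r_j,K_je)=(P_ir_j,K_je)+(r_j,(P_l-P_i)K_je)+((I-P_l)r_j,K_je).$$

For fixed $\lambda$, the functions $r_j$ are bounded in $\mathcal V$ uniformly in $n$ and $k$. Since $V\subset H$ is compact, the last term tends to zero as $l\to\infty$, uniformly in $n$ and $k$. By (20),

$$\limsup_n|\mathbb E(r_j,K_je)|\le C\limsup_n(\mathbb E|P_ir_j|^2)^{1/2}+C(\alpha_j-\alpha_{ij})^{1/2}.$$

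Let $\lambda\to\infty$, using (21), and then let $i\to\infty$. From (19) and (23) we conclude that

$$\lim_{\lambda\to\infty}\limsup_n\mathbb E\big(\|e-e^\lambda\|^2+|e_T-e_T^\lambda|^2\big)=0 .$$

By (18), $\limsup_n\mathbb E|e^\lambda|^2\le C/\lambda$. By (18) and Lemma 7, $\lim_\lambda\limsup_n\mathbb E(e^\lambda_T,g)^2=0$. This proves (17).

The last assertion follows by a diagonal extraction over countable dense sets of $w$ and $g$, since the derivatives are uniformly bounded. ∎

**Theorem 9.** *Assume (V), (A), (F), (P), (M) and $x_0\in\overline{D(\phi)}$. Then the conclusions of Theorem 8 hold for the solution maps of (1) and of its approximations.*

*If $Y$ is a separable Hilbert space and $B\in\mathcal L(Y,V^*)$ has dense range, then (3) holds for every $v\in L^2(0,T;Y)$ and every nondegenerate Gaussian measure on $L^2(0,T;Y)$.*

*Proof.* Propositions 2 and 3 verify the hypotheses of Theorem 8. The image under $B$ of a nondegenerate Gaussian measure is a nondegenerate Gaussian measure on $\mathcal V^*$. Also $Dx_n(u)v=DS_n(Bu)Bv$ almost everywhere, and similarly for $x$. ∎

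We turn to discretization. Let $\Omega$ be polyhedral and $V=H_0^1$. Let $V_h\subset V$ consist of the continuous piecewise affine functions on shape-regular simplicial meshes of size $h$, with nodal interpolation $I_h$. Put

$$(v,z)_h=\int_\Omega I_h(v\cdot z),\qquad\phi_h(v)=\sum_{\xi}j_\xi(v(\xi)).$$

The sum runs over the interior nodes, and the $j_\xi$ are arbitrary proper lower semicontinuous convex functions.

Let $\tau=T/N$, $t_l=l\tau$ and $x^0\in V_h$. Define $x^l\in V_h$ by requiring, for all $z\in V_h$,

$$
\begin{aligned}
&(x^l-x^{l-1},x^l-z)_h+\tau\big[a(x^l,x^l-z)+\phi_h(x^l)-\phi_h(z)\big]\\
&\qquad\le\int_{t_{l-1}}^{t_l}(f(t,x^l)+k(t),x^l-z)\,dt .
\end{aligned}\tag{24}
$$

For small $\tau$ each step is strongly monotone, hence uniquely solvable. The discrete state equals $x^l$ on $(t_{l-1},t_l]$ and has terminal value $x^N$.

**Theorem 10.** *Under the assumptions of Proposition 2, let $S_n$ be the solution maps of (24) with $h_n,\tau_n\to0$. If the states converge as in (14), then the conclusions of Theorem 8 hold. No further relation between the mesh size, the time step and any smoothing of $\phi$ is required.*

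*Proof.* We show that $(S_n)$ is local. Let $y^l=x_1^l-x_2^l$ correspond to $k_1-k_2=w$. We may assume $0\le\rho\le1$. Put $\rho^l=\rho(t_{l-1})$ and $z^l=I_h(\rho^ly^l)$.

Test the two inequalities with $x_1^l-z^l$ and $x_2^l+z^l$. Convexity at each node gives

$$(y^l-y^{l-1},\rho^ly^l)_h+\tau a(y^l,z^l)\le\int_{t_{l-1}}^{t_l}(f(t,x_1^l)-f(t,x_2^l)+w(t),z^l)\,dt .$$

For $\rho=1$, the discrete Gronwall inequality yields $\|y\|+|y_T|\le C\|w\|_*$.

For general $\rho$, the first term is at least $\frac12(\rho^ly^l,y^l)_h-\frac12(\rho^ly^{l-1},y^{l-1})_h$. These lower bounds sum to

$$\tfrac12(\rho(T)y_T,y_T)_h-\tfrac12\int_0^T(\rho_ty,y)_h\,dt .$$

For smooth $\chi$ and $v\in V_h$, interpolation on each simplex gives

$$\|I_h(\chi v)-\chi v\|\le C_\chi h\|v\|,\qquad|(\chi v,v)_h-(\chi v,v)|\le C_\chi h\|v\|^2 .$$

For the terminal term we use $v\cdot v\le I_h(v\cdot v)$, which implies

$$(\chi v,v)_h\ge(\chi v,v)-C_\chi h|v|^2\qquad\text{for }\chi\ge0 .$$

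Finally, $\|(\rho(t)-\rho^l)v\|\le C_\rho\tau\|v\|$ on $(t_{l-1},t_l]$. Hence (6) holds with $\epsilon_n(\rho)=C_\rho(h_n+\tau_n)$. ∎

**Remark 11.** (1) *Exceptional controls occur.* In (4) take Lebesgue measure, $m=1$, and

$$j_n(s)=\tfrac12s^2+n^{-2}(1-\cos ns),$$

with $f=0$ and $x_0=0$. The limit problem is linear. At $k=0$, every approximate derivative solves $y'+Ay+2y=w$, whereas the true derivative solves $y'+Ay+y=w$.

(2) *Monotonicity is not enough.* The solution $s_n(u)$ of the stationary scalar equation $s+j_n'(s)=u$ tends to $u/2$. Its derivative $1/(2+\cos ns_n(u))$ does not converge in measure.

(3) *The assumption on $B$ cannot be dropped from Theorem 9.* Let $\Omega$ be a disc, $V=H^1(\Omega;\mathbb R^2)$, $A=I-\Delta$, $\phi=0$, $x_0=0$ and $T=2$. Take $Y=\mathbb R$, $Bu=(u,0)$ and

$$f_n(t,x)=x+\big(0,\ 1_{t<1}\,x_1+1_{t>1}\,n^{-1}\sin nx_2\big).$$

The states are constant in space. Put $\ell(u)=\int_0^1(1-s)u(s)\,ds$, and let $\Phi_t$ be the flow of $\theta'=\sin\theta$. For $t>1$, the second component of $Dx_n(u)v$ is $\Phi_{t-1}'(n\ell(u))\ell(v)$. Since $\Phi'_{t-1}$ is periodic and nonconstant, it does not converge in measure when $\ell(v)\neq0$.

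## 5. Necessary Conditions for Optimality

Let $\Psi\in C^1(\mathcal Z)$, and let $R$ be bounded and self-adjoint on $L^2(0,T;Y)$. We minimize

$$J(u)=F(Bu)+(Ru,u),\qquad F(k)=\Psi(S(k)),\tag{25}$$

over a closed convex set $\mathcal U_{ad}$. This includes quadratic costs with distributed and terminal observation. In this section $B\in\mathcal L(Y,V^*)$ is arbitrary.

At a point of differentiability, the approximate *adjoint state* is

$$p_n(k)=DS_n(k)^*\Psi'(S_n(k))\in\mathcal V .$$

Suppose that $\partial\phi_n:V\to V^*$ is Lipschitz and Gâteaux differentiable, and that $f_n(t,\cdot):V\to H$ is Gâteaux differentiable. With $x_n=S_n(k)$, the functions $y_n=DS_n(k)w$ and $p_n$ then solve the usual systems

$$
\begin{aligned}
y_n'+Ay_n+D\partial\phi_n(x_n)y_n&=\partial_2f_n(t,x_n)y_n+w,&y_n(0)&=0,\\
-p_n'+A^*p_n+D\partial\phi_n(x_n)^*p_n&=\partial_2f_n(t,x_n)^*p_n+\partial_1\Psi(x_n),&p_n(T)&=\partial_2\Psi(x_n).
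\end{aligned}\tag{26}
$$

Indeed, if $y_n$ solves the first system, then $x_n+sy_n$ solves the state equation with right-hand side $k+sw+o(s)$, by dominated convergence. The Lipschitz continuity of $S_n$ identifies $y_n$ as the derivative. The second system follows by integration by parts.

These systems are the regularized forms of (98) and (107) in [1]. Theorem 9 passes to the limit in the first. The next theorem treats the second, and does not need the smoothness just assumed.

**Theorem 12.** *Assume the setting of the first part of Theorem 9, or that of Theorem 10. Let $\gamma$ be a nondegenerate Gaussian measure on $\mathcal V^*$.*

*(1) There are a subsequence and a Borel set $\mathcal O$ with $\gamma(\mathcal O)=1$ such that, for each $k\in\mathcal O$, the states $p_n(k)$ converge weakly in $\mathcal V$ to $p(k)=DF(k)$.*

*(2) For every $k\in\mathcal V^*$, the set*

$$\mathcal P(k)=\bigcap_{\delta>0}\overline{\operatorname{co}}\,\{p(k'):k'\in\mathcal O,\ \|k'-k\|_*<\delta\}$$

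*equals Clarke's subdifferential of $F$ at $k$. In particular, it does not depend on the approximation, the subsequence or $\gamma$.*

*(3) If $u$ is a local minimizer of (25) over $\mathcal U_{ad}$, there is $p\in\mathcal P(Bu)$ such that*

$$(B^*p+2Ru,v-u)\ge0\qquad\text{for all }v\in\mathcal U_{ad}.\tag{27}$$

*Proof.* (1) We have $(w,p_n(k))=(DS_n(k)w,\Psi'(S_n(k)))_{\mathcal Z}$. The second factor converges strongly. By Theorem 8, the first converges weakly in $\mathcal Z$ along a subsequence, for almost every $k$ and all $w$.

(2) The function $F$ is locally Lipschitz. For small $\delta$, the sets in the intersection are nonempty, nested and weakly compact. So the support function of $\mathcal P(k)$ is

$$\pi(w)=\lim_{\delta\downarrow0}\ \sup\{(w,p(k')):k'\in\mathcal O,\ \|k'-k\|_*<\delta\}.$$

The support function of Clarke's subdifferential is

$$F^\circ(k;w)=\limsup_{k'\to k,\ s\downarrow0}\frac{F(k'+sw)-F(k')}s,$$

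and clearly $\pi(w)\le F^\circ(k;w)$.

Conversely, let $w$ be a Cameron–Martin vector. For $\gamma$-almost every $k'$, the point $k'+sw$ lies in $\mathcal O$ for almost every $s$. For these $k'$,

$$F(k'+sw)-F(k')=\int_0^s(w,p(k'+s'w))\,ds' .$$

Such $k'$ are dense and $F$ is continuous, so $F^\circ(k;w)\le\pi(w)$. Both sides are continuous in $w$, and equality follows for all $w$.

(3) At a local minimizer of a locally Lipschitz function, zero belongs to the sum of its Clarke subdifferential and the normal cone of the admissible set. Moreover, the subdifferential of $F\circ B$ at $u$ is contained in the image under $B^*$ of that of $F$ at $Bu$. These are Clarke's multiplier rule and chain rule [16, Sections 2.3 and 2.4]. With part (2), they give (27). ∎

**Remark 13.** An optimal control may belong to the exceptional set, which is why (27) involves adjoint states at nearby points. We claim neither convergence of the linearized states in the norm of $\mathcal V$ nor strong convergence of the adjoint states. Condition (P) excludes gradient constraints and the total variation. We do not know whether Theorem 9 holds for them.
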